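# Size and Derivation Length in Parsing Preserving Grammar Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The parsing preserving grammars derived from a Lexicalized Well-Founded Grammar range from a top element, which is small but may give its representative examples deep parse trees, to a bottom element, which is flat but may be exponentially large. In this paper we determine the trade-off between these extremes. For example sets closed under subsyntagmas, we find, up to a constant factor, the worst-case ground derivation length attainable at every integer multiple of the size of the top element. In particular, a logarithmic increase in size always suffices, and is sometimes necessary, to give every representative example a parse tree of logarithmic height. It follows that straight-line grammars can be balanced without new nonterminals, at a cost that we determine.

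## 1 Introduction

A grammar can build a phrase from small rules, or it can store the phrase, whole or in part, as one large rule. The choice between computation and storage is central to data-oriented parsing [Bod98], to models of productivity in human language [ODo15], and to grammar specialization [CS00].

Muresan [Mur] organizes such choices into a search space for inducing Lexicalized Well-Founded Grammars (LWFGs); see also [MR07, Mur12]. Each rule of a grammar $\top$ has a representative example, and may be unfolded along the parse tree of that example. Unfolding everything gives the flat grammar $\bot$. No step adds a rule or a nonterminal. Going down from $\top$ makes the rules longer, and eventually lowers the *ground derivation length* of the examples, which is the height of their parse trees. We ask whether some grammar in between is nearly as small as $\top$ and nearly as flat as $\bot$.

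The closest earlier results come from two other areas. Ganardi, Jeż and Lohrey [GJL21] balance any straight-line grammar to logarithmic height with a constant factor increase in size, and Ganardi [Gan21] does so for all nonterminals at once. With size factor $O(t)$, height $O(1+\log n/\log t)$ is possible for strings of length $n$; Duyster and Kociumaka [DK26] give the sharpest such bounds. These constructions create nonterminals and change the constituent structure, so they leave the search space. Dinitz, Elkin and Solomon [DES08] determine the trade-off between weight and hop-depth for spanning trees of points on a line. In our terms, they treat the grammar with rules $A_i\to A_{i-1}\,a$.

In this paper we treat grammars of arbitrary shape, assuming that the phrases inside a representative example are themselves representative. Let the examples have at most $n$ words and height at most $H$, where $4\log n\le H\le n$. Logarithms are binary. Put $\lambda=H/\log n$ and $k=\lambda\log\lambda$. We prove that the least height attainable at size $t|\top|$ is, in the worst case, within a constant factor of

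$$
F(n,H,t)=\begin{cases}\dfrac{t\,k^{1/t}}{\log k}\,\log n & \text{if } t\le\log k,\\[3mm] 1+\dfrac{\log n}{\log(2t/\log k)} & \text{if } t>\log k.\end{cases}\tag{1}
$$

Thus doubling the size gives height $\Theta(\sqrt{H\log n/\log\lambda})$, and height $O(\log n)$ costs a size factor $\Theta(\log\lambda)$. Once $t\ge\log^2k$, the bound $O(1+\log n/\log t)$ needs no new nonterminals. The lower bound holds even if arbitrarily many tree fragments may be stored for each rule.

Section 2 recalls LWFGs and states the problem. Section 3 reduces it to a tiling problem on acyclic graphs, which Section 4 solves. Section 5 gives the lower bounds. In Section 6 we combine these results and show that the assumption on the examples cannot be dropped. Section 7 concludes.

## 2 Lexicalized Well-Founded Grammars

We recall from [Mur] only the notions that we use. A *syntagma* $\sigma$ is a string paired with a semantic molecule, which includes its category. We write $|\sigma|$ for its number of words. A LWFG $G$ has fixed lexical rules for its preterminals, and a set $P_G$ of rules $A\to B_1\cdots B_j\colon\Phi$, where $j\ge1$ and $\Phi$ is a constraint. The leaves of a parse tree are preterminals, and each inner node carries a rule of $P_G$.

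**Definition 1.** The *length* $|r|$ of a rule is the number of symbols on its right hand side. The *size* of $G$ is $|G|=\sum_{r\in P_G}|r|$. The *ground derivation length* $gdl_G(\sigma)$ is the least height of a parse tree of $\sigma$, counted in nodes, or $\infty$ if there is none.

Throughout, $\top$ is a LWFG with rule set $P$, and $E_\sigma$ is the set of subsyntagmas of some of its sentences. The grammar is *unambiguous*: each member of $E_\sigma$ has one parse tree. It is *normalized*: no rule gains members of $E_\sigma$ when an occurrence in it of another rule's right hand side is replaced by that rule's left hand side.

The *representative example set* $E_R\subseteq E_\sigma$ contains, for each $r\in P$, a syntagma $\sigma_r$ of least ground derivation length among those derived with $r$ at the root. Its parse tree is $T_r$. We put $gdl(G)=\max_{\sigma\in E_R}gdl_G(\sigma)$.

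**Definition 2.** A *parsing preserving derivation step* uses a rule $B\to\beta$ to replace another rule $A\to\alpha B\gamma$ by $A\to\alpha\beta\gamma$, provided that the new rule derives the representative example of the old one. The set of grammars derived from $\top$ by such steps is $\mathcal L$. The grammar $\top$ is *conform* if, in each such step in $\mathcal L$, the rule $B\to\beta$ is uniquely determined and the modified rule loses a member of $E_\sigma$.

The constraint of a new rule is computed from the syntagmas that its symbols span in the representative example. The rule therefore builds that example from those syntagmas. We use nothing else about constraints, and we do not use the lattice operations or the learnability theorem of [Mur].

**Definition 3.** The set $E_R$ is *closed* if, whenever a node of some $T_r$ carries the rule $s$, the subtree at that node is $T_s$.

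If a grammar is unambiguous on its whole language and its constraints reject nothing, it has a closed example set. Choose for each nonterminal the root rule of one of its lowest trees, and use only these rules below the root.

**Definition 4.** For an integer $t\ge1$, let $D(n,H,t)$ be the maximum of

$$\min\{gdl(G)\mid G\in\mathcal L,\ |G|\le t|\top|\}$$

over all $\top$ and closed $E_R$ such that $gdl(\top)\le H$ and $|\sigma|\le n$ for all $\sigma\in E_R$.

## 3 Derived Grammars as Tilings

In this section $E_R$ is closed.

**Definition 5.** A *tile* of $r$ is a set of inner nodes of $T_r$ that contains the root and is closed under taking parents. Its *boundary* is the left-to-right sequence of nodes outside it whose parents are inside it.

**Lemma 1.** *For every choice of one tile per rule, some $G\in\mathcal L$ has the boundaries of these tiles as its right hand sides. This grammar derives all of $E_R$.*

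*Proof.* A boundary node spans a lexical syntagma or, by closure, a representative example with a lower tree. By induction on height, any grammar given by tiles therefore derives each $\sigma_r$ by the rule corresponding to $r$.

Process the rules in order of decreasing height of $T_r$. When $r$ is processed, the rules below the root of $T_r$ are still unchanged. We can thus unfold the nodes of its tile one at a time, parents first. Every intermediate grammar is given by tiles, so every step is parsing preserving. □

The *rule graph* $\Gamma$ has as its vertex set $V$ the rules of length at least two. For $x\in V$ and each child of the root of $T_x$, descend from that child through any unary nodes. If an inner node with rule $y$ is reached, add an edge $x\to y$.

This gives an acyclic multigraph. Its paths starting at $x$, including the one-vertex path, correspond to the branching nodes of $T_x$. Give a path ending at $y$ the *cost* $|y|-1\ge1$. The paths starting at $x$ then have total cost $|\sigma_x|-1$.

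**Definition 6.** A *tiling* of an acyclic multigraph assigns to each vertex a nonempty, prefix-closed set of paths starting there. Its *load* is the largest number of assigned paths that end at one vertex.

The first vertex of any path is *visible*. After a visible vertex $x$, the next visible vertex is the first $y$ such that the subpath from $x$ to $y$ is not assigned to $x$. The *depth* of the tiling is the largest number of visible vertices on a path.

**Lemma 2.** *A tiling of $\Gamma$ with depth $d$ and total cost $C$ gives a grammar $G\in\mathcal L$ with $|G|\le|P|+C$ and $gdl(G)\le d+2$.*

*Proof.* The tile of $x\in V$ consists of the branching nodes named by its assigned paths, together with the maximal unary chains directly below them. The tile of a unary rule is the maximal unary chain starting at its root. Apply Lemma 1.

The length of a boundary is one plus the sum of $|s|-1$ over the rules $s$ at the nodes of the tile. This gives the size bound. Along a branch of $T_r$, the resulting parse keeps only the visible vertices of the corresponding path, the preterminal, and possibly a unary root. □

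Few paths start at any vertex, but many may end there. We first dispose of the vertices where this happens.

**Lemma 3.** *Let $U\subseteq V$ satisfy $|\sigma_x|\le n$ for all $x\in U$. Let $U_0$ be the set of vertices at which at most $n^2$ paths of the induced graph $\Gamma[U]$ end. A tiling of $\Gamma[U_0]$ with load $t$ and depth $d$ extends to a tiling of $\Gamma[U]$ with depth at most $d+1$ and cost at most $|U|+t\sum_{x\in U}(|x|-1)$.*

*Proof.* The graph $\Gamma[U]$ has at most $n|U|$ paths, so $|U\setminus U_0|\le|U|/n$. Assign to each vertex outside $U_0$ all paths starting there. This costs less than $n$ per vertex. No edge leads from $U\setminus U_0$ to $U_0$, so a path has at most one visible vertex outside $U_0$. □

Suppose that Lemma 3 is applied to each part of a partition of $V$, with load at most $t$, where $t\ge2$. Lemma 2 then gives

$$|G|\le 2|P|+t(|\top|-|P|)\le t|\top|.\tag{2}$$

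## 4 Shallow Tilings

An *$(n,H)$-graph* is an acyclic multigraph in which at most $n^2$ paths end at each vertex and every path has at most $H$ vertices. We tile such graphs by comparing a potential with nested grids. The idea of weighting vertices by path counts, so that costs telescope along a path, is taken from [GJL21].

Fix integers $b\ge2$ and $u\ge1$, and put $\varepsilon_j=b^{-j}\log b$.

**Definition 7.** Let $p(x)$ be the number of paths ending at $x$, and let $lp(x)$ be the number of edges of the longest one. The *potential* of $x$ is

$$\varphi(x)=\log p(x)+\varepsilon_u\,lp(x).$$

The *gain* of an edge $e\colon y\to x$ is $\Delta(e)=\varphi(x)-\varphi(y)$. At each vertex $x$ with incoming edges, choose one of least gain, $y\to x$. Call it the *main edge* and put $I(x)=(\varphi(y),\varphi(x)]$. The other edges are *side edges*. If $x$ has no incoming edge, put $I(x)=(-\infty,0]$.

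The *level* of $x$ is the least $j\ge0$ such that $I(x)$ contains an integer multiple of $\varepsilon_j$.

Every gain is at least $\varepsilon_u$, so every level is at most $u$. Potentials lie in $[0,R]$, where $R=2\log n+\varepsilon_uH$. In particular, the gains along a path sum to at most $R$, and

$$R/\log b=2\log_bn+H/b^u.\tag{3}$$

For each edge $y\to x$ we have $I(x)\subseteq(\varphi(y),\varphi(x)]$. Hence the intervals along a path are disjoint, and they are adjacent across a main edge. Deleting the side edges of a path splits it into *runs*.

**Lemma 4.**

1. *The edges entering a vertex satisfy $\sum_e2^{-\Delta(e)}\le1$.*
2. *A side edge $e$ has $\Delta(e)\ge1$. If it enters a vertex of level $j\ge1$, then $2^{-\Delta(e)}<\varepsilon_{j-1}$.*
3. *If all vertices on a path of main edges have level at least $j\ge1$, then at most $b-1$ of them have level $j$.*

*Proof.* For $e\colon y\to x$ we have $2^{-\Delta(e)}\le p(y)/p(x)$. Since $p(x)=1+\sum_{e\colon y\to x}p(y)$, part 1 follows.

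Let the side edge $e$ enter $x$, and let $w$ be the length of $I(x)$. Then $w\le\Delta(e)$ and $2^{-w}+2^{-\Delta(e)}\le1$. Thus $\Delta(e)\ge1$ and $2^{-\Delta(e)}\le1-2^{-w}\le w$. If $x$ has level $j\ge1$, then $w<\varepsilon_{j-1}$. This proves part 2.

In part 3, the union of the intervals is an interval with no multiple of $\varepsilon_{j-1}$. It therefore contains at most $b-1$ multiples of $\varepsilon_j$. □

The first construction is meant for small loads.

**Theorem 1.** *For $b\ge16$ and $u\ge1$, every $(n,H)$-graph has a tiling with load at most $u$ and depth at most*

$$1+bu+6b\log_bn+3H/b^{u-1}.$$

*Proof.* In this proof, count level 0 as level 1. Assign to $x$ the paths from $x$ that use only main edges and whose later vertices all have level strictly greater than that of $x$.

The assigned paths ending at a vertex are suffixes of one path of main edges. Their first vertices have distinct levels, so the load is at most $u$.

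Now fix a path. The first vertex of each run is visible. A later vertex is visible exactly when its level is at most that of every earlier vertex in its run. The whole path has at most $1+R/\varepsilon_1=1+bR/\log b$ vertices of level 1. By Lemma 4(3), a run that starts at level $j$ has at most $b(j-1)$ visible vertices of other levels.

For the first run, this number is at most $bu$. A later run is entered by a side edge $e$. If $j\ge2$, then Lemma 4(2) and $\log b\le\sqrt b$ give

$$2^{-\Delta(e)}<b^{-(j-1)}\log b\le b^{-(j-1)/2}.$$

Hence $j-1\le2\Delta(e)/\log b$, and the later runs contribute at most $2bR/\log b$. The depth is at most $1+bu+3bR/\log b$, and (3) finishes the proof. □

To go below logarithmic depth, tiles must also cross side edges.

**Theorem 2.** *For $b\ge2$ and $u\ge1$, every $(n,H)$-graph has a tiling with load at most $ub^3$ and depth at most*

$$1+u+8\log_bn+4H/b^u.$$

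*Proof.* Call $\lfloor\varphi(x)/\log b\rfloor$ the *band* of $x$. A vertex has level 0 exactly when all its predecessors lie in lower bands. Assign to $x$ the paths from $x$ that stay in its band and whose vertices all have level at least that of $x$.

Fix a vertex $y$. Consider the paths ending at $y$ that lie in its band and cannot be extended backwards within it. Start a backward random walk at $y$, which takes an incoming edge $e$ with probability $2^{-\Delta(e)}$ and otherwise stops. Lemma 4(1) permits this. The walk begins by traversing any given one of these paths with probability more than $1/b$, and these events are disjoint. So there are at most $b$ such paths.

Every assigned path ending at $y$ is a suffix of one of them, say $\pi$. By Lemma 4(2), $\pi$ has fewer than $\log b$ side edges, and hence at most $b$ runs. Only its first vertex can have level 0. For $j\ge1$, an assigned suffix starting at level $j$ starts within the longest suffix whose levels are all at least $j$. By Lemma 4(3), there are at most $b(b-1)$ such starting points. The load is thus at most $b(1+ub(b-1))\le ub^3$.

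For the depth, split a path into segments according to bands. Within a segment, the levels of the visible vertices strictly decrease. A segment starting at level $j$ therefore has at most $1+j$ visible vertices, and the first segment has at most $1+u$.

There are at most $R/\log b$ later segments. One entered by a main edge starts at level 0. For one entered by a side edge $e$, Lemma 4(2) and $\varepsilon_{j-1}\le b^{2-j}$ give $j\le2+\Delta(e)/\log b$. The depth is therefore at most $1+u+4R/\log b$, and we apply (3). □

## 5 Grammars That Resist Flattening

The grammars of this section have no constraints, and their molecules record only the category. We prove the lower bounds for a class larger than $\mathcal L$.

**Definition 8.** A *fragment* is a partial parse tree of $\top$ with at least one inner node. It represents the rule that rewrites its root to its leaves. A *fragment grammar* is a finite set of such rules, with one fragment fixed for each.

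Every $G\in\mathcal L$ is a fragment grammar. By unambiguity, a parse of $\sigma_r$ in a fragment grammar partitions the inner nodes of $T_r$ into *pieces*, each a copy of a fragment. The height of the parse exceeds the number of pieces met by any branch. Moreover, if $G\in\mathcal L$, then the fragment of the rule corresponding to $r$ is a tile of $r$, because that rule derived $\sigma_r$ when it was created.

**Definition 9.** Let $a$ be a preterminal. The *doubling grammar* has start symbol $C_q$ and rules

$$C_i\to C_{i-1}C_{i-1}\quad(1\le i\le q),\qquad C_0=a.$$

The *layered grammar*, for $\mu,\ell\ge1$ and $\kappa\ge2$, has start symbol $A_{\mu,\kappa}$ and rules

$$
\begin{aligned}
A_{j,i}&\to A_{j,i-1}\,a^\ell &&(1\le j\le\mu,\ 1\le i\le\kappa),\\
A_{j,0}&\to A_{j-1,1}\cdots A_{j-1,\kappa} &&(2\le j\le\mu),\qquad A_{1,0}=a.
\end{aligned}
$$

We call these *spine rules* and *selector rules*, respectively. Both grammars also have a *padding rule* $B\to B\,z_B$ for each left hand side $B$ above, where $z_B$ is a new preterminal. Each preterminal has one word of its own. The sublanguage $E_\sigma$ consists of the syntagmas with at most two padding words.

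The padding rules serve only to make these grammars conform.

**Lemma 5.** *Both grammars are unambiguous, normalized and conform, with a closed representative example set.*

*Proof.* Each nonterminal has one tree without padding, and no nonterminal repeats on a branch of it. A word $z_B$ must attach to the unique $B$-node of this tree that ends at the nearest preceding $a$. This gives unambiguity. No right hand side occurs within another, which gives normalization.

Take as examples the trees without padding, and the same trees with one padding rule added at the root. They have least height and form a closed set.

Consider a step that unfolds a boundary node $v$ of $T_r$, with nonterminal $B$. Of the two current rules for $B$, the one that introduces $z_B$ cannot preserve $\sigma_r$. So the step is determinate. Now insert a padding rule at $v$. The resulting syntagma is in $E_\sigma$. The old rule derives it, since the new subtree at $v$ is a representative example. The new rule does not, by unambiguity. □

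In a tree without padding, the pieces met by a branch have distinct root nonterminals. They are therefore copies of distinct fragments, and have at most $|G|$ leaves in total.

**Lemma 6.** *If $\top$ is the doubling grammar and $G$ is a fragment grammar with $|G|\le t|\top|$, then $gdl(G)\ge q/(2\log 8t)$.*

*Proof.* We have $|\top|=4q$. In a parse of the unpadded example of $C_q$, move from each piece to a leaf with the longest yield. Let the pieces met have $s_1,\dots,s_d$ leaves. Then $\prod s_i\ge2^q$ and $\sum s_i\le4qt$. With $y=q/d$, the inequality of the means gives $2^y\le4ty\le8t\,2^{y/2}$. Hence $y\le2\log8t$. □

For the layered grammar we use the skew form of Bollobás' theorem, due to Frankl [Fra82] and Kalai [Kal84]:

> *Let $X_1,\dots,X_N$ be sets of size at most $\eta$, and let $Y_1,\dots,Y_N$ be sets of size at most $\gamma$. If $X_\alpha\cap Y_\alpha=\emptyset$ for all $\alpha$, and $X_\alpha\cap Y_\beta\ne\emptyset$ whenever $\beta<\alpha$, then $N\le\binom{\eta+\gamma}{\gamma}$.*

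A similar intersection pattern underlies Fredman's lower bound for partial sums [Fre82]. Here we must also control fragments that span several layers. We must also avoid losing a constant factor in $t$, since $t$ appears in an exponent in (1).

For $h,c>0$ put

$$f(h,c)=h\ln(1+c/h)+c\ln(1+h/c).$$

This is $h+c$ times the entropy of a coin with bias $h/(h+c)$. It is thus concave, it increases in both arguments, and $\ln\binom{h+c}{c}\le f(h,c)$ for integers $h,c$. For $K>1$, define $\psi_K(c)$ by $f(\psi_K(c),c)=\ln K$. The function $\psi_K$ is positive and decreasing. It is convex because the set $\{f\ge\ln K\}$ is convex.

**Theorem 3.** *Let $t\ge1$ be an integer. Let $\top$ be the layered grammar with $\ell=60t$, and suppose that $K=\kappa/(10^6t^5)>1$. Every fragment grammar $G$ with $|G|\le t|\top|$ has $gdl(G)\ge\frac23\mu\,\psi_K(t)$.*

*Proof.* We may assume that $G$ derives $E_R$, and we fix a parse of least height for each example. Since $|\top|\le\mu\kappa(\ell+6)$, we have

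$$|G|/(\mu\kappa\ell)\le t+0.1.\tag{4}$$

*A random branch.* Choose $i_\mu,\dots,i_1$ independently and uniformly from $\{1,\dots,\kappa\}$. Start at the root of the unpadded example of $A_{\mu,i_\mu}$. At a spine rule go to the first child, and at the selector $A_{j+1,0}$ go to the child $A_{j,i_j}$. The *$j$th spine* of this branch consists of the nodes $A_{j,i_j},\dots,A_{j,1}$.

Let $Y_{j,i}$ be the set of fragments of $G$ that contain the spine rule of $A_{j,i}$. Define:

- $c_j=|Y_{j,i_j}|$, which is at least 1;
- $h_j$, the number of pieces rooted on the $j$th spine;
- $o_j$, the number of nodes of the $j$th spine that share a piece with the selector above it, with $o_\mu=0$.

Choose $j$ uniformly and independently from $\{1,\dots,\mu\}$, and write $c,h,o$ for $c_j,h_j,o_j$. Then $gdl(G)\ge\mu\,\mathbf E[h]$.

*Two averages.* Each spine rule in a fragment adds $\ell$ to its number of leaves. Thus $\ell\sum_{j,i}|Y_{j,i}|\le|G|$, and (4) gives $\mathbf E[c]\le t+0.1$.

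A piece with $s$ leaves has at most $s/\ell$ spine nodes. Given that the branch reaches its root, a node lying below one of its selectors is reached with probability at most $1/\kappa$. The pieces met have at most $|G|$ leaves in total. Hence $\mathbf E[\sum_jo_j]\le|G|/(\ell\kappa)$, and $\mathbf E[o]\le t+0.1$.

Put $M=100t^2$. By Markov's inequality,

$$\Pr[c>M\text{ or }o\ge M]\le0.022/t.\tag{5}$$

*Few spines have both $c$ and $h$ small.* Fix an integer $\gamma\in[1,M]$, a layer $j$, and the choices $i_\mu,\dots,i_{j+1}$. Let $J=\{g_1<g_2<\cdots\}$ be the set of values of $i_j$ for which

$$c=\gamma,\qquad o<M,\qquad\tbinom{h+\gamma}{\gamma}\le K.$$

For $i\in J$, let $X_i$ be the set of fragments of the pieces rooted on the $j$th spine when $i_j=i$. No such fragment contains $A_{j,i'}$ with $i'>i$. On the other hand, these pieces cover the whole spine except its top $o$ nodes. Therefore

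$$X_i\cap Y_{j,i'}=\emptyset\quad(i'>i),\qquad X_i\cap Y_{j,i'}\ne\emptyset\quad(1\le i'\le i-M).$$

It follows that the pairs $(X_{g_{(2\alpha-1)M}},\,Y_{j,g_{2\alpha M}})$, for $1\le\alpha\le\lfloor|J|/(2M)\rfloor$, satisfy the hypothesis of the skew theorem. We take $\eta$ to be the largest integer with $\binom{\eta+\gamma}{\gamma}\le K$. There are then at most $K$ pairs, so $|J|<2M(K+1)\le4MK$.

Sum over $\gamma$ and use (5). The event $\mathcal A$ that $\binom{h+c}{c}>K$ fails with probability at most

$$0.022/t+4M^2K/\kappa=0.062/t<0.1/t.$$

*Convexity.* On $\mathcal A$ we have $h\ge\psi_K(c)$. Also,

$$\mathbf E[c\mid\mathcal A]\le\frac{t+0.1}{1-0.1/t}\le t+\tfrac14.$$

Since $c$ and $t$ are integers and $\psi_K$ is convex,

$$\psi_K(c)\ge\psi_K(t)-(c-t)\bigl(\psi_K(t)-\psi_K(t+1)\bigr).$$

The last difference lies between $0$ and $\psi_K(t)$. Hence $\mathbf E[h\mid\mathcal A]\ge\frac34\psi_K(t)$, and $\mathbf E[h]\ge0.9\cdot\frac34\psi_K(t)\ge\frac23\psi_K(t)$. □

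## 6 The Trade-off

We can now prove the bound (1). All implied constants are absolute.

**Theorem 4.** *For all integers $n\ge16$, $t\ge1$ and $H$ with $4\log n\le H\le n$,*

$$D(n,H,t)=\Theta(F(n,H,t)).$$

*The lower bound is attained by conform grammars $\top$, and holds for all fragment grammars of size at most $t|\top|$.*

*Proof.* Write $F$ for $F(n,H,t)$. The hypotheses give $\lambda\ge4$, $8\le k\le H\le n$, and $\log\lambda\le\log k\le2\log\lambda$.

*Upper bound.* For $t=1$ take $G=\top$, since $F\ge H/2$. For $t\ge2$, Lemmas 2 and 3 and inequality (2) reduce the task to tiling an $(n,H)$-graph with load at most $t$ and depth $O(F)$.

If $2\le t\le\log k$, apply Theorem 1 with $u=t$ and $b=\max(16,\lceil k^{1/t}\rceil)$. Then $k^{1/t}\le b\le8k^{1/t}$, so

$$bt\le8F,\qquad b\log_bn\le8F,\qquad \frac{H}{b^{t-1}}\le\frac{k^{1/t}\log n}{\log\lambda}\le F.$$

If $\log k<t<16\log k$, use the previous case with $\lfloor\log k\rfloor$ in place of $t$. The depth is $O(\log n)=O(F)$.

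If $t\ge16\log k$, apply Theorem 2 with

$$b=\lfloor(t/(2\log k))^{1/3}\rfloor\ge2,\qquad u=1+\lceil\log_b\lambda\rceil\le2\log k.$$

The load is at most $t$. Since $u\le2+\log_bn$ and $H/b^u\le\log_bn$, the depth is $O(1+\log_bn)=O(F)$.

*Lower bound.* Suppose first that $\sqrt k<10^9t^6$, so that $\log k=O(\log2t)$. If $t\le\log k$, then $t$ and $k$ are bounded. Otherwise $\log(2t/\log k)=\Omega(\log2t)$. In both cases $F=O(1+\log n/\log2t)$. Apply Lemma 6 with $q=\lfloor\log n\rfloor-1$. The examples have length at most $2^q+1\le n$ and height at most $q+2\le H$.

Suppose now that $\sqrt k\ge10^9t^6$. Take the layered grammar with

$$\ell=60t,\qquad\kappa=\lfloor k/(2\ell)\rfloor,\qquad\mu=\lfloor\log n/\log k\rfloor.$$

The unpadded yield of $A_{j,\kappa}$ has length $L_j$, where $L_1=1+\ell\kappa$ and $L_j\le\kappa L_{j-1}+\ell\kappa$. All examples thus have length at most $L_\mu+1\le(2\ell\kappa)^\mu\le n$. Their height is at most $\mu(\kappa+1)+1\le\mu k\le H$.

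Theorem 3 applies with $K\ge k/(10^9t^6)\ge\sqrt k$, so $\ln K\ge\frac13\log k$. As $\mu\ge\log n/(2\log k)$, it remains to estimate $h=\psi_K(t)$. We use $\ln(1+x)\le\min(x,\sqrt x)$.

Let $t\le\log k$. From $t/3\le f(h,t)\le2\sqrt{ht}$ we get $t\le36h$. From $f(h,t)\le t+t\ln(1+h/t)$ we get $h+t\ge tK^{1/t}/3$. Since $K^{1/t}\ge10^{-9}k^{1/t}$, it follows that $h=\Omega(tk^{1/t})$.

Let $t>\log k$, and put $y=(\log k)/h$ and $\rho=t/\log k$. From $f(h,t)\le h+h\ln(1+t/h)$ we get

$$y/3\le1+\ln(1+\rho y)\le1+\ln\rho+\sqrt y.$$

Thus $y=O(\log2\rho)$, that is, $h=\Omega(\log k/\log(2t/\log k))$.

In both cases $gdl(G)\ge\max(1,\frac23\mu h)=\Omega(F)$. □

Theorem 4 bounds all heights in terms of the longest example. Each example can also be made shallow relative to its own length. We group the rules into doubly exponential length classes, a device also used in [BCCG18].

**Theorem 5.** *Let $E_R$ be closed and let $H=gdl(\top)$. Some $G\in\mathcal L$ satisfies*

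$$|G|\le8\lceil\log H\rceil\,|\top|\qquad\text{and}\qquad gdl_G(\sigma)=O(1+\log|\sigma|)\ \text{ for all }\sigma\in E_R.$$

*The factor $\log H$ cannot be replaced by $o(\log H)$.*

*Proof.* For $i\ge0$, put $n_i=2^{2^i}$ and $U_i=\{x\in V\mid\sqrt{n_i}<|\sigma_x|\le n_i\}$. A path in $\Gamma[U_i]$ has at most $H_i=\min(H,n_i)$ vertices. Apply Lemma 3 to $U_i$, using Theorem 2 with $b=2$ and $u=\lceil\log H_i\rceil$. The depth is $O(2^i)$, and (2) gives the size bound for the union of these tilings.

A path starting in $U_i$ passes through the classes in decreasing order. It therefore has $O(2^i+2^{i-1}+\cdots)=O(2^i)$ visible vertices. Since $2^i<2\log|\sigma_x|$ for $x\in U_i$, the proof of Lemma 2 gives the height bound.

For the last claim, take $n=H$ in Theorem 4, so that $\log k=\Theta(\log H)$. If $t\le\log k$, then $F=(2^y/y)\log n$ with $y=(\log k)/t$. This is $O(\log n)$ only if $t=\Omega(\log H)$. □

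The upper bounds use only the trees $T_r$ and their closure. They therefore apply to every straight-line grammar without empty rules. They also apply to every treebank, with one rule for each distinct subtree.

A derived grammar generally has a smaller language than $\top$. Keeping the rules of $\top$ beside the new ones restores the lost syntagmas, at total size at most $(t+1)|\top|$.

Finally, we show that closure is needed. Without it, even halving the height can require a linear size factor.

**Theorem 6.** *For every $m\ge1$ there are a grammar $\top$ and a representative example set, with lengths and heights at most $m+2$, such that every $G\in\mathcal L$ with $|G|\le t|\top|$ has $gdl(G)\ge m-6t$.*

*Proof.* Take preterminals $A_0,a,a',z_1,\dots,z_m$ with distinct words, and the unconstrained rules

$$A_i\to A_{i-1}\,a,\qquad A_i\to A_{i-1}\,a',\qquad S\to A_m\,z_i\qquad(1\le i\le m).$$

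This grammar is unambiguous and normalized, and has size $6m$. All trees of a given nonterminal have the same height, so any choice of one example per rule is representative. Choose $A_0a^i$, $A_0(a')^i$ and $A_0wz_i$, respectively, where $w=aa'aa'\cdots$ has length $m$.

Some $S$-rule of $G$ has length at most $6t$. It is the only rule that can stand at the root of its example, and it covers fewer than $6t$ of the $m+1$ inner nodes. The fragment of any $A_i$-rule of $G$ is a tile of its own example, so it does not contain both $a$ and $a'$. It can therefore cover only one node of the alternating example. All inner nodes of that example lie on one branch, and the bound follows. □

## 7 Conclusions

We have determined, up to constant factors, the worst-case trade-off between size and ground derivation length among parsing preserving grammars with closed representative example sets. A logarithmic increase in size always gives logarithmic height. The constant factor available with new nonterminals cannot be reached with the original ones, so the cost of keeping the categories fixed is a size factor $\Theta(\log(H/\log n))$.

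The restriction to one derived rule per original rule costs only a constant factor in worst-case height, since arbitrary fragment grammars of the same size obey the same lower bound.

## A Example

Table 1 shows three members of $\mathcal L$ for the rules $A_i\to A_{i-1}\,a$, $1\le i\le7$, where $A_0$ is a preterminal. The middle grammar follows the pattern of a Fenwick tree [Fen94]. It halves the ground derivation length with five additional symbols.

| Left hand side | $\top$ | $G$ | $\bot$ |
|---|---|---|---|
| $A_1$ | $A_0\,a$ | $A_0\,a$ | $A_0\,a$ |
| $A_2$ | $A_1\,a$ | $A_0\,a^2$ | $A_0\,a^2$ |
| $A_3$ | $A_2\,a$ | $A_2\,a$ | $A_0\,a^3$ |
| $A_4$ | $A_3\,a$ | $A_0\,a^4$ | $A_0\,a^4$ |
| $A_5$ | $A_4\,a$ | $A_4\,a$ | $A_0\,a^5$ |
| $A_6$ | $A_5\,a$ | $A_4\,a^2$ | $A_0\,a^6$ |
| $A_7$ | $A_6\,a$ | $A_6\,a$ | $A_0\,a^7$ |
| Size | 14 | 19 | 35 |
| $gdl$ | 8 | 4 | 2 |

Table 1: Right hand sides, size and ground derivation length of three parsing preserving grammars.
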